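# Linear Contract Design with Predictions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit linear contract design with predictions, where a principal chooses the agent's share of the reward using only estimates of his costs and expected rewards. The main theorem of Anonymous (2027) bounds the approximation ratio of a polynomial-time algorithm for this problem, Pessimistic Breakpoint Search. Its proof estimates how breakpoints move under prediction errors and then follows the chain of true critical breakpoints. We give a short, self-contained proof that needs neither step. It selects one of the algorithm's candidates by an extremal rule and applies the slope formula for a line twice. The algorithm and hypotheses are unchanged, and the resulting bound is strictly smaller.

## 1 Introduction

In the principal-agent problem, an agent takes a costly hidden action that generates a reward for the principal. A linear contract promises him a fraction $\alpha$ of that reward. If the principal has only predictions of the costs and rewards, choosing $\alpha$ is delicate. The agent switches actions at *breakpoints*, which are ratios of differences and can move far under a small error.

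Anonymous (2027), henceforth the *source paper*, addresses this with Pessimistic Breakpoint Search. Theorem 4 of that paper shows that the algorithm is nearly optimal under accurate predictions. The proof first compares true and predicted breakpoints through two-sided estimates of quotients. It then relates the true profit at one candidate to the algorithm's value at another. Finally, it distinguishes three cases for the optimal breakpoint, the last of which searches back along the true critical breakpoints and orders the breakpoints of three actions.

We show that the true breakpoints can be left out entirely. Let $j$ be the action incentivized by the optimal contract, and take the *largest* of the algorithm's tolerant breakpoints that lead up to $j$. Since the agent really chooses $j$, this point cannot lie far above the optimal contract. Since it is the largest, $j$ is predicted to have overtaken every substantially less rewarding action there, unless the point is at the end of the search range.

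Our contributions are the following:

- We prove the main theorem of the source paper, with a smaller bound, without estimating any true breakpoint or using any structural result about optimal contracts (Theorem 2).
- We obtain the guarantee for its other algorithm, Discrete Search, from the same slope formula (Theorem 1). The main proof does not depend on this.

### 1.1 Related Works

**Algorithm with Predictions.** Consistency and robustness are the usual criteria for algorithms that use untrusted predictions; see Purohit et al. (2018), Mitzenmacher & Vassilvitskii (2022) and, for mechanisms, Xu & Lu (2022). The model and both algorithms below come from the source paper, whose proof is the only earlier one we know. Our Lemma 1 is essentially its Lemma 2, and our Theorem 3 is its robustness result. We reprove both.

**Contract Theory.** Giving the agent a little more of the profit in order to absorb incentive errors is a known device. Gonczarowski & Weinberg (2018) attribute the auction version to Nisan, and Madarász & Prat (2017) use it for misspecified screening models. For contracts it appears in Dütting et al. (2020, Proposition A.4), Bacchiocchi et al. (2025, Proposition 3.1) and Deng et al. (2026, Theorem 7). Lemma 3 of the source paper, our Theorem 1 and Step 2 of our main proof are all instances of it. The device does not by itself show that a given finite list of contracts contains a good one. For that, we contribute the extremal choice of candidate and the estimate in Step 1.

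## 2 Setup

The agent has $N$ actions. Action $k$ has cost $c_k$ and gives the principal expected reward $R_k$.

### 2.1 Prediction

The principal sees predictions $\hat R_k$ and $\hat c_k$. The *prediction error* is the least $\gamma\ge1$ such that $\hat x\le\gamma x$ and $x\le\gamma\hat x$ for every reward or cost $x$ with prediction $\hat x$. It is infinite if there is no such number. We keep the assumptions of the source paper.

**Assumption 1.** The true and the predicted instances both satisfy the following. Action 1 has cost zero. Rewards lie in $[1,R]$ and costs lie in $[0,R]$. No action is dominated, so an action with a larger reward has a larger cost.

### 2.2 Linear Contract

Under $\alpha\in[0,1]$, the agent chooses an action $k$ maximizing $U_k(\alpha)=\alpha R_k-c_k$, breaking ties in the principal's favor. Her profit is then $p(\alpha)=(1-\alpha)R_k$.

Throughout, $\alpha^*$ is an optimal parameter, $j$ is the action it incentivizes, and $p^*=(1-\alpha^*)R_j$. An algorithm whose output earns profit $p$ has *approximation ratio* $r=p^*/p$.

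Write $\hat U_k(\alpha)=\alpha\hat R_k-\hat c_k$ for the predicted utility. For a tolerance $\eta\ge0$, the *$\eta$-best response set* and the *pessimistic value* are
$$
\mathcal I(\alpha)=\Big\{k:\hat U_k(\alpha)\ge\max_l\hat U_l(\alpha)-\eta\Big\},\qquad
V(\alpha)=\min_{k\in\mathcal I(\alpha)}(1-\alpha)\hat R_k .
$$
The consistency guarantees assume
$$
2R\,(\gamma-1/\gamma)\le\eta. \tag{1}
$$

## 3 Sensitivity in Best Response

Although breakpoints are sensitive to prediction errors, utilities are stable. We need only the following consequence of this. Proofs not given in the text are in Appendix A.

**Lemma 1.** *Assume (1). For every $\alpha\in[0,1]$, the true best response lies in $\mathcal I(\alpha)$, and $V(\alpha)\le\gamma\,p(\alpha)$.*

Let $D_k(\alpha)=\hat U_j(\alpha)-\hat U_k(\alpha)$ be the predicted lead of $j$ over $k$. This function is affine:
$$
D_k(b)-D_k(a)=(b-a)(\hat R_j-\hat R_k). \tag{2}
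$$
Under (1), Lemma 1 gives $j\in\mathcal I(\alpha^*)$. The definition of $\mathcal I$ therefore yields
$$
D_k(\alpha^*)\ge-\eta\ \text{ for every }k,\qquad
D_k(\alpha)\le\eta\ \text{ for every }k\in\mathcal I(\alpha). \tag{3}
$$

## 4 Discrete Search

The first algorithm of the source paper evaluates $V$ on a grid.

> **Algorithm 1 (Discrete Search).** *Require:* $\eta\ge0$, $R$, $M\in\mathbb Z^+$.
>
> 1. Give the candidate $0$ the value $\hat R_1$.
> 2. For $m=1,\dots,M$, give $\alpha_m=\frac mM(1-\frac1R)$ the value $V(\alpha_m)$.
> 3. Return a candidate of highest value.

**Theorem 1 (Approximation Ratio).** *Under (1), Algorithm 1 satisfies $r\le\gamma^2(1+2R/M+2M\eta)$.*

For $M>R$ and $2\gamma M\eta<1$, this is at most $\gamma^2(1-R/M)^{-2}(1-2\gamma M\eta)^{-1}$, the bound in Theorem 1 of the source paper.

## 5 Pessimistic Breakpoint Search

The main algorithm replaces the grid by two candidates for each pair of actions with well-separated predicted rewards. Put
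$$
\theta=\Big(1-\frac2{1-\sigma}\Big)\eta=\frac{\sigma+1}{\sigma-1}\,\eta ,
$$
and call a parameter *capped* if it equals $1-\frac1R$.

> **Algorithm 2 (Pessimistic Breakpoint Search).** *Require:* $\eta\ge0$, $R$, $\sigma>1$, $\delta\ge1$.
>
> 1. Let $\mathcal S=\{(i,l):\hat R_l-\hat R_i>\theta\hat R_l\}$.
> 2. For each $(i,l)\in\mathcal S$, form the *tolerant breakpoint* and its shift,
> $$\beta_{i,l}=\min\Big\{\frac{\hat c_l-\hat c_i+\frac\eta{2R}\hat c_l}{\hat R_l-\hat R_i-\frac\eta{2R}\hat R_l},\ 1-\frac1R\Big\},\qquad \beta^1_{i,l}=\min\Big\{1-\frac{1-\beta_{i,l}}\delta,\ 1-\frac1R\Big\}.$$
> 3. Give each capped candidate the value $1$. Give an uncapped $\beta_{i,l}$ the value $V(\beta_{i,l})$, and an uncapped $\beta^1_{i,l}$ the value $\max\{V(\beta^1_{i,l}),1\}$.
> 4. Add the candidate $0$ with value $\hat R_1$. Return a candidate of highest value, preferring $0$ in a tie.

This is Algorithm 2 of the source paper, with the formula for the predicted breakpoint substituted into $\beta_{i,l}$. We read its best-response sets and its tie rule as its own proofs do (Appendices B.6 and B.8 there).

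The fraction defining $\beta_{i,l}$ has a positive numerator by Assumption 1, and a positive denominator because $\theta\ge\frac\eta{2R}$. Hence every candidate lies in $[0,1-\frac1R]$.

**Observation 1 (Polynomial Complexity).** *Algorithm 2 evaluates $O(N^2)$ candidates, each with $O(N)$ arithmetic operations.*

Clearing the denominator of a tolerant breakpoint gives all we need to know about it.

**Lemma 2.** *If $(k,j)\in\mathcal S$, then $D_k(\beta_{k,j})\le\eta$. If in addition $\beta_{k,j}$ is uncapped, then $D_k(\beta_{k,j})\ge0$.*

**Theorem 2 (Approximation Ratio).** *Assume (1), $\delta>1$ and $\theta<1$, and put $K=\frac\delta{1-\theta}$ and $\lambda=\frac\eta{1-1/\delta}$. Then Algorithm 2 satisfies*
$$
r\le\gamma^2\,(K+\lambda+\sigma-1). \tag{4}
$$
*In particular, if $2\gamma\lambda<1$, then*
$$
r\le\frac{\sigma^2\gamma^3\delta}{\big(1-\eta(1-\frac2{1-\sigma})\big)\big(\frac1\gamma-\frac{2\eta}{1-1/\delta}\big)}. \tag{5}
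$$

Inequality (5) is Theorem 4 of the source paper. The conditions $\delta>1$, $\theta<1$ and $2\gamma\lambda<1$ say exactly that the two factors in its denominator are defined and positive. That paper assumes this implicitly when it divides by them.

*Proof.* Let $v\ge\hat R_1\ge1$ be the value of the output and $p$ its true profit. If the candidate $0$ wins, then $v=\hat R_1\le\gamma R_1\le\gamma p$. Otherwise $v>1$, so $v$ equals $V$ at the output, and Lemma 1 again gives $v\le\gamma p$. Since $p^*\le\gamma(1-\alpha^*)\hat R_j$ and $v\ge1$, inequality (4) will follow from
$$
(1-\alpha^*)\hat R_j\le Kv+\lambda+\sigma-1. \tag{6}
$$

Call an action $k$ *low* if $(k,j)\in\mathcal S$. If $k$ is not low, then $\hat R_j\le\hat R_k/(1-\theta)$. In particular, if there is no low action, then $\hat R_j\le\hat R_1/(1-\theta)\le Kv$ and (6) holds.

Otherwise, **choose a low action $i$ for which $\beta_{i,j}$ is largest**, and write $\beta=\beta_{i,j}$ and $\beta^1=\beta^1_{i,j}$. Inequality (6) is the sum of the following two estimates.

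**Step 1: $(\beta-\alpha^*)\hat R_j\le\sigma-1$.**

We may assume $\beta>\alpha^*$. Since $i$ is low, (2), (3) and Lemma 2 give
$$
\theta(\beta-\alpha^*)\hat R_j<(\beta-\alpha^*)(\hat R_j-\hat R_i)=D_i(\beta)-D_i(\alpha^*)\le2\eta\le\theta(\sigma-1).
$$
The strict inequality rules out $\theta=0$, so we can divide by $\theta$.

**Step 2: $(1-\beta)\hat R_j\le Kv+\lambda$.**

If $\beta^1$ is capped, then $1-\beta\le\delta/R$, and the left side is at most $\delta\le Kv$. Otherwise $1-\beta^1=(1-\beta)/\delta$, and an action $k\in\mathcal I(\beta^1)$ attaining $V(\beta^1)$ satisfies
$$
(1-\beta)\hat R_k=\delta\,V(\beta^1)\le\delta v. \tag{7}
$$
If $k$ is not low, dividing (7) by $1-\theta$ gives $(1-\beta)\hat R_j\le Kv$.

If $k$ is low, the choice of $i$ gives $\beta_{k,j}\le\beta<\beta^1<1-\frac1R$. As $D_k$ is increasing, Lemma 2 gives $D_k(\beta)\ge0$. Hence, by (2) and (3),
$$
\Big(1-\frac1\delta\Big)(1-\beta)(\hat R_j-\hat R_k)=D_k(\beta^1)-D_k(\beta)\le\eta .
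$$
Thus $(1-\beta)(\hat R_j-\hat R_k)\le\lambda$. Adding (7) completes Step 2 and proves (4).

Finally, suppose $2\gamma\lambda<1$. The right side of (5) equals $\sigma^2\gamma^4K/(1-2\gamma\lambda)$. Since $K,\sigma,\gamma\ge1$,
$$
K+\lambda+\sigma-1\le\sigma K(1+\lambda)\le\frac{\sigma K}{1-2\gamma\lambda}.
$$
So (4) implies (5), with a factor $\sigma\gamma^2>1$ to spare. ∎

**Remark 1 (Consistency).** For small $\eta>0$, take $\sigma=\delta=1+\sqrt\eta$. Then (4) reads $r\le\gamma^2\big(1+5\sqrt\eta+O(\eta)\big)$. Under (1), this tends to $1$ as $\eta\to0$.

The guarantee for inaccurate predictions uses only the range of the output.

**Theorem 3 (Robustness).** *For every prediction error, both algorithms satisfy $r\le R$.*

## 6 Conclusions

The guarantee of Pessimistic Breakpoint Search follows from examining one tolerant breakpoint, the largest that leads up to the optimal action. Comparing predicted utilities at that point and at its shift removes the need to locate or order the true breakpoints. It also sharpens the bound.

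**Open Questions.** We have not determined the exact worst-case ratio of Algorithm 2. Our extremal choice also relies on contracts being ordered by a single parameter, and we do not know what should replace it for general contracts.

## A Omitted Proofs

Only A.1 and A.3 are used in the proof of Theorem 2.

### A.1 Proof of Lemma 1

Two numbers in $[0,R]$ that are within a factor $\gamma$ of each other differ by at most
$$
(1-1/\gamma)R\le\tfrac12(\gamma-1/\gamma)R\le\eta/4 ,
$$
where we used $\gamma+1/\gamma\ge2$ and (1). Hence $|\hat U_l(\alpha)-U_l(\alpha)|\le\eta/2$ for every $l$, so the true best response $k$ lies in $\mathcal I(\alpha)$. It follows that $V(\alpha)\le(1-\alpha)\hat R_k\le\gamma\,p(\alpha)$. ∎

### A.2 Proof of Theorem 1

Let $v\ge1$ be the value of the output. Lemma 1 and $\hat R_1\le\gamma\,p(0)$ give $v\le\gamma p$. Since $p^*\le\gamma(1-\alpha^*)\hat R_j$, it suffices to show
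$$
(1-\alpha^*)\hat R_j\le v+2R/M+2M\eta .
$$
If $\alpha^*+\frac1M>1-\frac1R$, the left side is at most $1+R/M$. Otherwise some grid point satisfies $\frac1M\le\alpha_m-\alpha^*\le\frac2M$. Let $k\in\mathcal I(\alpha_m)$ attain $V(\alpha_m)$. By (2) and (3), $(\alpha_m-\alpha^*)(\hat R_j-\hat R_k)\le2\eta$, so $\hat R_j\le\hat R_k+2M\eta$. Therefore
$$
(1-\alpha^*)\hat R_j\le(1-\alpha_m)\hat R_j+2R/M\le v+2M\eta+2R/M. \qquad ∎
$$

### A.3 Proof of Lemma 2

Multiplying by the positive denominator in the definition of $\beta_{k,j}$ and rearranging gives
$$
D_k(\beta_{k,j})\le\frac\eta{2R}\big(\beta_{k,j}\hat R_j+\hat c_j\big),
$$
with equality if $\beta_{k,j}$ is uncapped. The right side lies in $[0,\eta]$, because both terms in parentheses lie in $[0,R]$. ∎

### A.4 Proof of Theorem 3

We follow the argument of the source paper. Both algorithms return some $\alpha\in[0,1-\frac1R]$. If $\alpha\le\alpha^*$, then $p(\alpha)\ge1-\alpha\ge1-\alpha^*\ge p^*/R$.

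If $\alpha>\alpha^*$, let $k$ be the best response at $\alpha$. Adding $U_k(\alpha)\ge U_j(\alpha)$ and $U_j(\alpha^*)\ge U_k(\alpha^*)$ gives $(\alpha-\alpha^*)(R_k-R_j)\ge0$. Hence $p(\alpha)\ge R_k/R\ge R_j/R\ge p^*/R$. ∎
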